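# Generalization Beyond the VC Dimension with Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance from the training points to the decision boundary is a strong empirical predictor of generalization in deep learning. The bounds offered to explain this either freeze the feature encoder or depend on the size of the weights. We prove margin bounds that do neither. Suppose that each class is a $\sigma$-Lipschitz image of a Gaussian and has $m$ training points, and that the classifier comes from an arbitrary family of VC dimension $D$. If the median training margin in each class is at least $\gamma$, then the test error is at most $C\sqrt\Lambda\exp(-\gamma^2/(C\sigma^2\Lambda))$, where $\Lambda=1+D/m$. The exponent is optimal up to the constant, and the bound remains informative when $D$ is far larger than $m$. A second bound allows an arbitrary latent signal, which enters through its $k$-variance. Both follow from a version of Talagrand's transport inequality that holds uniformly over a function class. As consequences, the law of robustness holds for every VC class, and every completion of large-margin halfspaces in dimension $d$ has VC dimension $\Omega(d/\log d)$. The latter answers a question of Alon, Hanneke, Holzman and Moran.

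## 1 Introduction

A central goal of deep learning theory is to bound the test error of a network by quantities measured on its training set. The VC dimension alone cannot do this, because it usually exceeds the sample size. Experiments point to a geometric quantity: the distance from the training points to the decision boundary, divided by the spread of the data [14, 20]. Robustness to perturbations of the training points also did well in the PGDL competition on predicting generalization [21, 27].

Chuang et al. [13] supported such measures with optimal transport. They normalize the margin by a Lipschitz constant and by the $k$-variance of the features, and they find that the median normalized margin ranks trained networks well. Three gaps separate their theorem from this finding. First, the encoder must be independent of the sample. Second, the $k$-variance of high-dimensional data stays of constant order until the sample is exponentially large. Third, the Lipschitz constant must be global.

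The first restriction cannot simply be dropped. Take $m$ standard Gaussian points in $\mathbb R^{2m}$ with random labels, and let the encoder be the minimum-norm linear interpolant. Every training margin is $1$, the $k$-variance of the features is $O(m^{-1/2})$, and the test error is $1/2$. Learning the encoder therefore has a price.

In this work we determine that price for classes generated from Gaussian noise. Up to a logarithm, *a normalized margin of $\gamma/\sigma$ divides the VC dimension by $(\gamma/\sigma)^2$*. Past this threshold the test error falls exponentially. The statement covers every layer of the network and every training algorithm, and it involves no weight norm and no Lipschitz constant of the network. For isotropic Gaussian data of unit norm in $\mathbb R^d$, a constant margin permits a VC dimension of order $md/\log d$.

Our contributions are as follows.

- We prove that the median training margin bounds the test error for every VC class, with an optimal exponent. We prove the same for robustness to random noise, and we extend the $k$-variance bound to data with high-dimensional noise.
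- We prove a uniform transport inequality for the Gaussian measure, from which all of our upper bounds follow.
- We deduce a law of robustness for arbitrary VC classes, and a nearly optimal lower bound on the VC dimension of completions of large-margin halfspaces.

## 2 Related Work

**Margin Bounds and Optimal Transport.** Margin bounds for deep networks usually involve norms of the weight matrices [3, 28, 35]. Bounds based on the Wasserstein convergence of features [13, 36] have rates governed by the intrinsic dimension. For *linear* features of Gaussian data, uniform transport bounds are known [2, 24], along with related bounds through Moreau envelopes [37]. Gao [16] uses transport inequalities to calibrate Wasserstein-robust training [31] under regularity assumptions on the losses. Our classes need no linear structure and no regularity.

**Isoperimetry and Robustness.** For a *fixed* classifier, concentration of measure relates the test error to the typical distance from the error region [15, 22]. Bubeck and Sellke [10] combine concentration with a union bound to show that Lipschitz interpolation of noisy labels needs about $md$ parameters, provided that the parameters are polynomially bounded. This addressed a conjecture on two-layer networks [9], whose piecewise-linear case with arbitrary weights is treated in [30]. The union bound also applies to margins of finite classes of classifiers [34]. For worst-case data sets, robust interpolation requires VC dimension $\Omega(md)$ [17]. The idea that concentration permits overparameterization comes from [10]. We show that the VC dimension alone governs this effect on random data.

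**Partial Concept Classes.** Alon et al. [1] asked whether large-margin halfspaces can be completed to a class whose VC dimension depends only on the margin. Topological methods give dimension-dependent lower bounds for the sign-rank [18] and the Littlestone dimension [5] of such completions; see also [12]. We are not aware of an earlier lower bound on the VC dimension that grows with $d$.

## 3 Optimal Transport and Gaussian Concentration

We write $\mathcal W_p$ for the $p$-Wasserstein distance with Euclidean cost. Following [13], the *$k$-variance* of $\nu$ is $\mathrm{Var}_k(\nu)=\mathbb E\,\mathcal W_1(\nu_S,\nu_{\tilde S})$, where $\nu_S$ and $\nu_{\tilde S}$ are the empirical measures of two independent samples of size $k$. It is small for clustered or low-dimensional measures. For high-dimensional measures we use a transport map.

**Definition 1 (Spread).** A measure $\mu$ on $\mathbb R^d$ has *spread at most $\sigma$* if $\mu=T_\#N(0,I_n)$ for some $n$ and some $\sigma$-Lipschitz map $T:\mathbb R^n\to\mathbb R^d$.

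Examples include $N(\theta,\Sigma)$ with $\sigma^2=\|\Sigma\|_{\rm op}$, the uniform measure on a cube, and any generative model with a Lipschitz generator and Gaussian input. By Caffarelli's theorem [11], every density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$ also qualifies. The two notions can be very different. The measure $N(\theta,I_d/d)$ has spread $d^{-1/2}$, while its $k$-variance is about $\sqrt2$ for all $k=e^{o(d)}$.

Talagrand's inequality [32] states that $\mathcal W_2^2(\nu,N(0,I))\le2\,\mathrm{KL}(\nu\,\|\,N(0,I))$. Its dual form [7, 23] says that for bounded $F$ and a standard Gaussian $\xi$,
$$
\mathbb E\exp\Big(\mathbb EF(\xi)-\sup_z\big\{F(z)-\tfrac12\|z-\xi\|^2\big\}\Big)\le1 .\tag{1}
$$
A union bound extends (1) to finite classes. The usual routes from finite classes to VC classes fail here. Swapping points with a ghost sample yields only $2^m$ outcomes, too few to pay for a union bound when $D\gg m$. Nets in $L^2(\mu)$ do not control margins, which can change when a set is altered on a negligible region. Finally, the neighborhoods of the sets in a VC class can have infinite VC dimension [25].

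## 4 Generalization Bounds with Optimal Transport

Let $(x_i,y_i)_{i\le m}$ be i.i.d. from a distribution $\mu$ on $\mathbb R^d\times\{1,\dots,K\}$. Class $c$ has probability $p_c$, conditional law $\mu_c$, and $m_c$ training points. Put $\hat p_c=m_c/m$. A classifier is a map $f:\mathbb R^d\to\mathbb R^K$ from a class $\mathcal F$. It stands for the whole network, including the encoder. Its score margin and its *geometric margin* are
$$
\rho_f(x,y)=f_y(x)-\max_{y'\ne y}f_{y'}(x),\qquad \gamma_f(x,y)=\inf\{\|x'-x\|:\rho_f(x',y)\le0\}.
$$
The test error is $R_\mu(f)=\mathbb E_{c\sim p}R_{\mu_c}(f)$, where $R_{\mu_c}(f)=\mu_c\{x:\rho_f(x,c)\le0\}$.

Let $D\ge1$ bound the VC dimension of the error regions $\{(x,y):\rho_f(x,y)\le0\}$, $f\in\mathcal F$. For ReLU networks with $P$ unrestricted real parameters and depth $L$, the counting argument of [4] gives $D=O(PL\log P)$.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $Z$ is an independent standard Gaussian vector. Functions are Borel, and we make the usual measurability assumptions on suprema.

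### 4.1 Margin Bounds for Learned Networks

For $1\le k\le m_c$, let $\gamma_{c,k}(f)$ be the $k$-th largest geometric margin among the training points of class $c$. Define
$$
\Lambda_{c,k}=\log\frac{em_c}{k}+\frac{D+\log(K/\delta)}{k}.
$$

**Theorem 2 (Margin Bound).** *Suppose that each $\mu_c$ has spread at most $\sigma_c$. With probability at least $1-\delta$, for all $f\in\mathcal F$, all $c$ and all $k\le m_c$,*
$$
R_{\mu_c}(f)\le C\sqrt{\Lambda_{c,k}}\;\exp\Big(-\frac{\gamma_{c,k}(f)^2}{C\sigma_c^2\,\Lambda_{c,k}}\Big).
$$

Take $k=\lceil m_c/2\rceil$, write $\gamma_c(f)$ for the resulting median margin, and put $\Lambda_c=1+(D+\log(K/\delta))/m_c$. When every class is observed, we obtain
$$
R_\mu(f)\le C\,\mathbb E_{c\sim p}\Big[\sqrt{\Lambda_c}\,\exp\Big(-\frac{\gamma_c(f)^2}{C\sigma_c^2\Lambda_c}\Big)\Big].\tag{2}
$$
There is no additive margin loss in (2). A classical margin bound evaluated at the median is at least $1/2$, whereas (2) can be exponentially small.

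Here is the idea of the proof, which is given in full in the appendix. We connect the origin to the latent training sample by a Brownian bridge and track the conditional probability of error along it. At each time, the motion of the bridge splits into a diffusion and a Gaussian velocity that is independent of the current position. A classifier that depends on the sample can lower its error only by aligning a gradient with this velocity. At a given position, that gradient is determined by the behavior of the classifier under one fixed measure, so VC covering numbers apply. Tilting the bridge toward the error region supplies a quadratic gain that offsets the alignment.

### 4.2 Noise Robustness Bounds

Theorem 2 is the limit of a stronger statement, in which random perturbations replace worst-case ones. Write a training point of class $c$ as $x_i=T_c(\xi_i)$. For $t\in[0,1)$, let
$$
\alpha_i(t)=\mathbb P_Z\Big(\rho_f\big(T_c(t\xi_i+\sqrt{1-t^2}\,Z),c\big)\le0\Big)
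$$
be its error rate when the latent noise is partly resampled. Let $\alpha_{c,k}(t)$ be the $k$-th smallest such rate in class $c$.

**Theorem 3 (Noise Robustness Bound).** *Let $\mu_c=(T_c)_\#N(0,I_n)$ for arbitrary Borel maps $T_c$. With probability at least $1-\delta$, for all $f\in\mathcal F$, all $c$, all $k\le m_c$ and all $t\in[0,1)$,*
$$
R_{\mu_c}(f)\le C\sqrt{\Lambda_{c,k}}\;\alpha_{c,k}(t)^{(1-t)/(C\Lambda_{c,k})}.
$$

Every distribution on $\mathbb R^d$ has such a representation. For a Gaussian class with mean $\theta$, the perturbed point is $\theta+t(x_i-\theta)+\sqrt{1-t^2}(x'-\theta)$, where $x'$ is a fresh point of the same class. This is a variance-preserving form of Mixup. Mixing two training points, as in [27], is not covered.

### 4.3 Margin Bounds with $k$-Variance

A class with several distant modes has a large spread. We therefore allow a latent signal with an arbitrary distribution. Suppose that a point of class $c$ is $x=T_c(a,\xi)$, where $a\sim\nu_c$ and $\xi\sim N(0,I_n)$ are independent and
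$$
\|T_c(a,\xi)-T_c(a',\xi')\|\le\|a-a'\|+\sigma\|\xi-\xi'\|.\tag{3}
$$
The basic example is $x=a+\sigma\xi$. Let $\hat R_\gamma(f)$ be the fraction of training points with $\gamma_f(x_i,y_i)\le\gamma$.

**Theorem 4 ($k$-Variance Bound).** *Assume (3) and fix $\gamma>0$. With probability at least $1-\delta$, for all $f\in\mathcal F$,*
$$
\begin{aligned}
R_\mu(f)\le{}&\hat R_\gamma(f)+\frac2\gamma\,\mathbb E_{c\sim\hat p}\mathrm{Var}_{m_c}(\nu_c)\\
&+\frac{C\sigma^2}{\gamma^2}\cdot\frac{D\log(2+m\gamma^2/\sigma^2)+\log(2/\delta)}{m}+C\sqrt{\frac{K+\log(2/\delta)}m}.
\end{aligned}
$$

Taking $x=a$ and letting $\sigma\to0$ gives a bound of the form in [13], at the input layer. For $\sigma>0$, only the signal enters the $k$-variance. The noise costs about $\sigma^2D/(\gamma^2m)$, whatever its dimension.

### 4.4 A Uniform Transport Inequality

The *Wills functional* [33] of a nonempty set $U\subset\mathbb R^n$ is
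$$
\mathrm{Wil}(U)=\mathbb E\exp\sup_{u\in U}\big\{\langle u,Z\rangle-\tfrac12\|u\|^2\big\}.
$$
It lies between $1$ and the cardinality of $U$. For $t\in[0,1)$ we always write $s=1-t$, and we set
$$
P_tg(y)=\mathbb E\,g(y+\sqrt s\,Z),\qquad\lambda(t)=\frac2{s(1+s)},\qquad\beta(t)=s+\frac12 .
$$
Given $\kappa\in[3,\infty]$, put $F_t=\kappa\log P_t(e^{F/\kappa})$, read as $F_t=P_tF$ when $\kappa=\infty$. By Jensen's inequality, $F_0(0)\ge\mathbb EF(Z)$.

**Theorem 5 (Uniform Transport Inequality).** *Let $\mathcal G$ be a family of bounded functions on $\mathbb R^n$. Suppose that a measurable function $\omega$ satisfies*
$$
\mathrm{Wil}\Big(\Big\{\frac{\nabla F_t(y)}{\beta(t)\sqrt s}:F\in\mathcal G\Big\}\Big)\le\omega(t)\qquad\text{for all }t\text{ and }y.
$$
*Put $\Gamma=\int_0^1\beta(t)\log\omega(t)\,dt+\log(2/\delta)$. With probability at least $1-\delta$ over $\xi\sim N(0,I_n)$, for all $F\in\mathcal G$ and all $t\in[0,1)$,*
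$$
F_0(0)\le\frac1{\lambda(t)}\log\mathbb E_Z\exp\Big(\lambda(t)F\big(t\xi+\sqrt{1-t^2}\,Z\big)\Big)+\Gamma,\tag{4}
$$
$$
F_0(0)\le\sup_z\big\{F(z)-\tfrac18\|z-\xi\|^2\big\}+\Gamma.\tag{5}
$$

For one function, (5) is the tail bound given by (1) up to constants, and (4) is a form of reverse hypercontractivity [8]. The proof combines the rotation argument of Maurey and Pisier [29] with a time-dependent exponent, as in [6]. Only *smoothed* gradients appear in the hypothesis, so the functions in $\mathcal G$ may be discontinuous.

The next lemma brings in the VC dimension. It is a standard type of estimate; see [26] for sharp relations between the Wills functional and covering numbers. The *pseudo-dimension* of a function class is the VC dimension of its subgraphs. For indicators it is the VC dimension of the sets.

**Lemma 6.** *Let $\mathcal H$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $D$. Suppose that $u:\mathcal H\to\mathbb R^n$ satisfies $\|u(h)-u(h')\|\le B\|h-h'\|_{L^2(\nu)}$ for some probability measure $\nu$. Then $\log\mathrm{Wil}(u(\mathcal H))\le CD\log(2+B/\sqrt D)$.*

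One direct consequence concerns the Wasserstein-robust training objective of [31].

**Corollary 7.** *Let $x_1,\dots,x_m$ be i.i.d. from a measure of spread at most $\sigma$, let $\mathcal H$ be a $[0,1]$-valued class of pseudo-dimension at most $D$, and fix $\gamma>0$. With probability at least $1-\delta$, for all $h\in\mathcal H$,*
$$
\mathbb Eh\le\frac1m\sum_{i=1}^m\sup_x\Big\{h(x)-\frac{\|x-x_i\|^2}{\gamma^2}\Big\}+\frac{C\sigma^2}{\gamma^2}\cdot\frac{D\log(2+m\gamma^2/\sigma^2)+\log(2/\delta)}m .
$$

## 5 Measuring Generalization with Normalized Margins

### 5.1 Local Lipschitz Constants

Theorem 2 holds for all margin values at once, so any certified lower bound on the margins can be inserted. If $\rho_f(\cdot,y_i)$ is $L_i$-Lipschitz on the ball of radius $r$ around $x_i$, then
$$
\gamma_f(x_i,y_i)\ge\min\{r,\ \rho_f(x_i,y_i)/L_i\}.
$$
It therefore suffices to control the network near half of the training points in each class. When $\rho_f(\cdot,y_i)$ is affine on the ball, the ratio above is the gradient-normalized margin of [14, 20] at the input layer.

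The gradient at $x_i$ alone cannot replace $L_i$. A binary score can be multiplied by a large number and then clipped. This makes its gradient vanish at every correctly classified training point and leaves the error region unchanged.

### 5.2 Label Corruption and the Law of Robustness

A valid measure must detect the fitting of corrupted labels. Read in this direction, Theorem 2 gives a lower bound on capacity.

**Corollary 8 (Law of Robustness).** *Let $K=2$, let the law of $x$ have spread at most $\sigma$, and suppose that both labels have conditional probability at least $\eta>0$ given $x$. Let $\gamma\ge C\sigma$. If*
$$
D\le\frac{\eta m\,(\gamma/\sigma)^2}{C\log(\gamma/\sigma)},
$$
*then, with probability at least $1-4e^{-\eta m/8}$, no $f\in\mathcal F$ has geometric margin at least $\gamma$ at every training point.*

For $x\sim N(0,I_d/d)$ and constant $\eta$ and $\gamma$, robust interpolation thus needs VC dimension $\Omega(md/\log d)$. A ReLU network of fixed depth needs $md$ parameters up to logarithms, however large its weights are.

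An $L$-Lipschitz score that interpolates labels $\pm1$ has margin at least $1/L$. A two-layer network with $w$ neurons and a fixed piecewise polynomial activation has $D=O(wd\log(wd))$ [4]. For $L\ge1$, it follows that $L\gtrsim\min\{\sqrt d,\ \sqrt{\eta m/w}/\log(wd)\}$. The second term is the bound conjectured in [9], up to the logarithm.

## 6 Analysis: Margins and Capacity

### 6.1 Optimality of the Exponent

One might expect capacity to only shift the margin by $\sigma\sqrt{D/m}$. For general VC classes it does divide the exponent.

**Proposition 9.** *For all integers $m,D\ge1$ and all $\gamma\ge1$, there are a dimension $n$ and a class $\mathcal A$ of subsets of $\mathbb R^n$, of VC dimension at most $D$, with the following property. With probability at least $0.9$ over $m$ standard Gaussian points, some $A\in\mathcal A$ lies at distance at least $\gamma$ from at least half of them and satisfies*
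$$
\mathbb P(Z\in A)\ge\frac14\exp\Big(-\frac{C\gamma^2}{1+D/m}\Big).
$$

Viewing $A$ as the error region of one class shows that the exponent in (2) is optimal up to a constant, for every $m$, $D$ and $\gamma\ge\sigma$. The remaining gap is the prefactor. Our bound becomes informative when $(\gamma/\sigma)^2$ exceeds $C\Lambda\log(2\Lambda)$, and the example rules out small error below a constant multiple of $\Lambda$.

### 6.2 Completions of Large-Margin Halfspaces

Fix $\tau\in(0,1)$. Each $w\in\{\pm1\}^d$ defines a partial classifier on $\{\pm1\}^d$. It equals $\mathrm{sign}\langle w,x\rangle$ when $|\langle w,x\rangle|\ge\tau d$ and is undefined otherwise. This is also the Gap Hamming problem. These partial classifiers shatter at most $\tau^{-2}$ points. A *completion* is a class of everywhere-defined classifiers that contains an extension of each of them.

**Theorem 10.** *The VC dimension $D$ of every completion satisfies $D\log(2D)\ge(1-\tau)^3d/C$.*

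Ordinary halfspaces form a completion of VC dimension at most $d$, so for fixed $\tau$ the bound is tight up to a logarithm. A completion of the margin-$\tau$ halfspaces on the unit sphere restricts to one on the rescaled cube. The question of [1] therefore has a negative answer. In particular, the dimension-free learnability of large-margin halfspaces cannot be explained by the VC dimension of a fixed class that extends them.

## 7 Conclusion

For classes of spread $\sigma$, a median training margin $\gamma$ guarantees a test error that is exponentially small in $(\gamma/\sigma)^2m/(m+D)$, even when the entire network is learned from the sample. Our constants are not optimized, and we make no claim that the bounds are numerically small for networks used in practice. Three questions remain open: (1) whether the prefactor $\sqrt\Lambda$ can be removed, which would give $\Omega(d)$ in Theorem 10; (2) whether a log-Sobolev or concentration inequality can replace bounded spread; and (3) how to estimate the decomposition (3) from data.

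## References

[1] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[2] D. Bartl, S. Mendelson. On the structure of marginals in high dimensions. arXiv:2603.17291.

[3] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[4] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[5] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Borsuk–Ulam and replicable learning of large-margin halfspaces. Preprint, 2025.

[6] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. J. Math. Pures Appl., 2001.

[7] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal., 1999.

[8] C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.

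[9] S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. COLT, 2021.

[10] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[11] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

[12] B. Chornomaz, S. Moran, T. Waknine. Spherical dimension. COLT, 2025.

[13] C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, S. Jegelka. Measuring generalization with optimal transport. NeurIPS, 2021.

[14] G. Elsayed, D. Krishnan, H. Mobahi, K. Regan, S. Bengio. Large margin deep networks for classification. NeurIPS, 2018.

[15] A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.

[16] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. Operations Research, 2023.

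[17] R. Gao, T. Cai, H. Li, et al. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.

[18] H. Hatami, K. Hosseini, X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. STOC, 2023.

[19] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[20] Y. Jiang, D. Krishnan, H. Mobahi, S. Bengio. Predicting the generalization gap in deep networks with margin distributions. ICLR, 2019.

[21] Y. Jiang et al. NeurIPS 2020 competition: predicting generalization in deep learning. Preprint, 2020.

[22] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.

[23] B. Maurey. Some deviation inequalities. Geom. Funct. Anal., 1991.

[24] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

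[25] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[26] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.

[27] P. Natekar, M. Sharma. Representation based complexity measures for predicting generalization in deep learning. Preprint, 2020.

[28] B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.

[29] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[30] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. Preprint, 2026.

[31] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.

[32] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

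[33] R. Vitale. The Wills functional and Gaussian processes. Ann. Probab., 1996.

[34] J. von Berg et al. The price of robustness: stable classifiers need overparameterization. Preprint.

[35] C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020.

[36] J. Yu et al. Understanding generalization from embedding dimension and distributional convergence. arXiv:2601.22756.

[37] L. Zhou, F. Koehler, P. Sur, D. Sutherland, N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. NeurIPS, 2022.

## Appendix A: Proofs

### A.1 Proof of the Uniform Transport Inequality (Theorem 5)

The functions $\lambda$ and $\beta$ satisfy
$$
\lambda\ge1,\qquad\frac{\lambda'}{\lambda^2}=\beta,\qquad\int_0^1\beta\,dt=1,\qquad\Big(\lambda-\frac1\kappa\Big)\beta s\ge1.\tag{6}
$$
For the last inequality, note that $\lambda\beta s=1+\frac s{1+s}$ and $\frac{\beta s}\kappa\le\frac{s(1+2s)}6\le\frac s{1+s}$.

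Fix $F\in\mathcal G$ and $x\in\mathbb R^n$. For every $t_0<1$, the function $F_t(y)$ is smooth and bounded, with bounded derivatives, on $[0,t_0]\times\mathbb R^n$. This justifies the differentiations below. Since $(\partial_t+\frac12\Delta)P_tg=0$,
$$
(\partial_t+\tfrac12\Delta)F_t=-\frac{\|\nabla F_t\|^2}{2\kappa}.\tag{7}
$$

**Step 1: The bridge.** Define
$$
Y_t=tx+\sqrt{ts}\,Z,\qquad V_t=\sqrt t\,Z-\sqrt s\,x .
$$
For $0<t<1$ we have $\frac{d}{dt}Y_t=\frac Z{2\sqrt{ts}}-\frac{V_t}{\sqrt s}$. For a smooth $\varphi_t$ with bounded derivatives, Gaussian integration by parts gives $\mathbb E_Z\langle\nabla\varphi_t(Y_t),Z\rangle=\sqrt{ts}\,\mathbb E_Z\Delta\varphi_t(Y_t)$. Hence
$$
\frac d{dt}\mathbb E_Z\varphi_t(Y_t)=\mathbb E_Z\Big[(\partial_t+\tfrac12\Delta)\varphi_t(Y_t)-\frac{\langle\nabla\varphi_t(Y_t),V_t\rangle}{\sqrt s}\Big].\tag{8}
$$

**Step 2: The tilted average.** Let
$$
\Psi(t)=\frac1{\lambda(t)}\log\mathbb E_Z\,e^{\lambda(t)F_t(Y_t)}.
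$$
This function is continuous on $[0,1)$, and $\Psi(0)=F_0(0)$. Tilt the law of $Z$ by a density proportional to $e^{\lambda F_t(Y_t)}$, and write $\tilde{\mathbb E}$ for the tilted expectation. The relative entropy of the tilted law is $H=\tilde{\mathbb E}[\lambda F_t(Y_t)]-\lambda\Psi(t)$. Applying (8) to $\varphi_t=e^{\lambda F_t}$ and using (7), we get
$$
\Psi'(t)=\frac{\lambda'}{\lambda^2}H+\tilde{\mathbb E}\Big[\frac{\lambda-1/\kappa}2\|\nabla F_t(Y_t)\|^2-\frac{\langle\nabla F_t(Y_t),V_t\rangle}{\sqrt s}\Big].
$$
Put $u=\nabla F_t(Y_t)/(\beta\sqrt s)$. By (6) and the Gibbs variational inequality $\tilde{\mathbb E}g\le H+\log\mathbb E_Ze^g$,
$$
\Psi'(t)\ge\beta\Big(H-\tilde{\mathbb E}\big[\langle u,V_t\rangle-\tfrac12\|u\|^2\big]\Big)\ge-\beta\log\mathbb E_Z\,e^{\langle u,V_t\rangle-\|u\|^2/2}.
$$
Let $U_t(y)$ be the set in the hypothesis of the theorem, and define
$$
\zeta_t(x)=\frac1{\omega(t)}\,\mathbb E_Z\exp\sup_{u\in U_t(Y_t)}\big\{\langle u,V_t\rangle-\tfrac12\|u\|^2\big\}.
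$$
This quantity does not depend on $F$, and $\Psi'(t)\ge-\beta\log(\omega(t)\zeta_t(x))$. We integrate, use $\omega\ge1$, and apply Jensen's inequality to the probability measure $\beta(r)\,dr$. For every $t<1$ and every $F$, this gives
$$
F_0(0)\le\Psi(t)+\int_0^1\beta(r)\log\omega(r)\,dr+\log\int_0^1\beta(r)\big(1+\zeta_r(x)\big)\,dr.\tag{9}
$$

**Step 3: Independence.** Now let $x=\xi$ be standard Gaussian. The pair $(Y_t,V_t)$ is jointly Gaussian, $V_t$ is standard, and the cross-covariance is $(-t\sqrt s+\sqrt{ts}\sqrt t)I=0$. So $V_t$ is independent of $Y_t$, and
$$
\mathbb E\,\zeta_t(\xi)=\frac{\mathbb E\,\mathrm{Wil}(U_t(Y_t))}{\omega(t)}\le1 .
$$
By Markov's inequality, the last term of (9) is at most $\log(2/\delta)$ with probability at least $1-\delta$. On this event, $F_0(0)\le\Psi(t)+\Gamma$ for all $F$ and $t$.

Since $\lambda\kappa\ge1$, Jensen's inequality gives $e^{\lambda F_t}\le P_t(e^{\lambda F})$. As $ts+s=1-t^2$, this proves (4).

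**Step 4: The limit $t\to1$.** Let $Q$ be the supremum in (5), and fix $\eta\in(0,1)$. The difference $F(z)-Q$ is at most $\|z-\xi\|^2/8$ and also at most $2\|F\|_\infty$. Therefore
$$
F(z)\le Q+2\eta\|F\|_\infty+(1-\eta)\|z-\xi\|^2/8 .
$$
For $z=t\xi+\sqrt{1-t^2}Z$ we have
$$
\|z-\xi\|^2\le(1+\eta)(1-t^2)\|Z\|^2+(1+\eta^{-1})s^2\|\xi\|^2.
$$
Moreover $\lambda(1-t^2)\le4$ and $\mathbb Ee^{(1-\eta^2)\|Z\|^2/2}=\eta^{-n}$. The first term on the right of (4) is thus at most
$$
Q+2\eta\|F\|_\infty+(1+\eta^{-1})s^2\|\xi\|^2+\frac{n\log(1/\eta)}{\lambda(t)}.
$$
Letting $t\to1$ and then $\eta\to0$ proves (5). ∎

### A.2 Proof of Lemma 6

Haussler's theorem [19] states that for $0<r\le1$ and any probability measure $\nu$, the class $\mathcal H$ has an $r$-net in $L^1(\nu)$ of size at most $e(D+1)(2e/r)^D$. Since $\|h-h'\|_{L^2}^2\le\|h-h'\|_{L^1}$, the set $U=u(\mathcal H)$ is covered by $(2+B/r)^{CD}$ balls of radius $r$, for every $r>0$.

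The Wills functional is subadditive under unions. It is also translation invariant. Indeed,
$$
\langle u+a,Z\rangle-\tfrac12\|u+a\|^2=\big(\langle a,Z\rangle-\tfrac12\|a\|^2\big)+\langle u,Z-a\rangle-\tfrac12\|u\|^2,
$$
and the exponential of the bracket is the density of $N(a,I)$ with respect to $N(0,I)$.

Cover $U$ by balls of radius $\sqrt D$, and let $U'$ be one piece, translated into the ball around the origin. Gaussian concentration and Dudley's entropy bound give
$$
\log\mathrm{Wil}(U')\le\frac D2+\mathbb E\sup_{u\in U'}\langle u,Z\rangle\le\frac D2+C\int_0^{\sqrt D}\!\sqrt{D\log(2+B/r)}\,dr\le CD\log(2+B/\sqrt D).
$$
Summing over the $(2+B/\sqrt D)^{CD}$ pieces proves the lemma. ∎

To apply the lemma, we use the identity $\nabla P_tg(y)=s^{-1/2}\,\mathbb E[g(y+\sqrt sZ)Z]$. Cauchy–Schwarz against any unit vector gives
$$
\|\nabla P_tg(y)\|^2\le P_t(g^2)(y)/s.\tag{10}
$$

### A.3 Proofs of the Margin and Noise Robustness Bounds (Theorems 2 and 3)

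**Lemma 11.** *Let $\mathcal A$ be a class of subsets of $\mathbb R^n$ of VC dimension at most $D$. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussians, and put $\Lambda=1+(D+\log(1/\delta))/k$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies both of the following.*

*(a) If $t\in[0,1)$, $\alpha\in(0,1]$, and $\mathbb P_Z(t\xi_i+\sqrt{1-t^2}Z\in A)\le\alpha$ for all $i$, then $\mathbb P(Z\in A)\le C\sqrt\Lambda\,\alpha^{s/(C\Lambda)}$.*

*(b) If $\mathrm{dist}(\xi_i,A)\ge g$ for all $i$, then $\mathbb P(Z\in A)\le C\sqrt\Lambda\,e^{-g^2/(C\Lambda)}$.*

*Proof.* Fix $\kappa\ge3$ and an integer $j\ge0$, and let $\varepsilon=e^{-j}$. We apply Theorem 5 on $\mathbb R^{nk}$ to the functions
$$
F(z_1,\dots,z_k)=\kappa\sum_i\log(\varepsilon+\mathbf 1_A(z_i)),\qquad A\in\mathcal A .
$$
Since $e^{F/\kappa}$ is a product, $F_t(y)=\kappa\sum_i\log(\varepsilon+P_t\mathbf 1_A(y_i))$.

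Fix $t$ and $y$. For $A,A'\in\mathcal A$, let $d_i^2=P_t\mathbf 1_{A\triangle A'}(y_i)$. The values of $P_t\mathbf 1_A$ and $P_t\mathbf 1_{A'}$ at $y_i$ differ by at most $d_i$. By (10), their gradients have norm at most $s^{-1/2}$ and differ by at most $d_is^{-1/2}$. The $i$-th blocks of the two gradients $\nabla F_t(y)$ therefore differ by at most $2\kappa d_i/(\varepsilon^2\sqrt s)$. Since $\beta\ge1/2$, Lemma 6 applies with
$$
\nu=\frac1k\sum_iN(y_i,sI),\qquad B=\frac{4\kappa\sqrt k}{\varepsilon^2s}.
$$
The resulting bound does not depend on $y$.

Use Theorem 5 with failure probability $2^{-j-1}\delta$. We have $\int_0^1\log(1/s)\,ds=1$ and $D\log(1+\sqrt{k/D})\le D+k$. Hence
$$
\Gamma\le C_1k\Lambda\,(1+j+\log\kappa)
$$
for an absolute constant $C_1\ge2$. Choose $\kappa=2C_1\Lambda$. By a union bound, (4) holds for all $j$ with probability at least $1-\delta$. We work on this event.

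For (a), put $q=\lambda(t)\kappa\ge1$ and divide (4) by $\kappa k$. The expectation over $Z$ factorizes over the $k$ blocks, so
$$
\log\mathbb P(Z\in A)\le\frac1q\log(\varepsilon^q+2^q\alpha)+\frac{1+j+\log\kappa}2 .
$$
Take $j=\lfloor\log(1/\alpha)/q\rfloor$. Then $\alpha\le\varepsilon^q$, and the first term is at most $\log3-j$. Since $1/q\ge s/(2\kappa)$, we conclude that
$$
\mathbb P(Z\in A)\le9\sqrt\kappa\,\alpha^{1/(2q)}\le9\sqrt\kappa\,\alpha^{s/(4\kappa)}.
$$

For (b), we may assume $g>0$. Apply (a) with
$$
\alpha(t)=\mathbb P_Z\Big(\sqrt{1-t^2}\,\|Z\|\ge g-s\max_i\|\xi_i\|\Big).
$$
In a fixed dimension, $\log\mathbb P(\|Z\|\ge r)\sim-r^2/2$ as $r\to\infty$. Thus $s\log\alpha(t)\to-g^2/4$ as $t\to1$, and (b) follows. ∎

*Proof of Theorems 2 and 3.* Condition on the labels and write $x_i=T_{y_i}(\xi_i)$. For each $c$, the sets
$$
A_f=\{z:\rho_f(T_c(z),c)\le0\}
$$
have VC dimension at most $D$, because taking preimages cannot increase it. Also $R_{\mu_c}(f)=\mathbb P(Z\in A_f)$.

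Apply Lemma 11 to each set of $k$ training indices in class $c$, with failure probability $\frac\delta K\big(\frac k{2em_c}\big)^k$. There are at most $(em_c/k)^k$ such sets, so the failure probabilities sum to at most $\delta$ over all $c$ and $k$. The parameter $\Lambda$ of the lemma is at most $3\Lambda_{c,k}$.

Part (a), for the $k$ points with the smallest error rates, gives Theorem 3. If $T_c$ is $\sigma_c$-Lipschitz, then $\mathrm{dist}(\xi_i,A_f)\ge\gamma_f(x_i,c)/\sigma_c$. Part (b), for the $k$ points with the largest margins, then gives Theorem 2. ∎

### A.4 Proofs of Corollary 7 and the $k$-Variance Bound (Theorem 4)

**Lemma 12.** *Let $\mathcal H$ be a $[0,1]$-valued class of pseudo-dimension at most $D$. Let $N_1,\dots,N_m$ be Markov kernels from $\mathbb R^n$ to its domain, and write $h_i(z)=\int h\,dN_i(z,\cdot)$. Fix $b>0$. With probability at least $1-\delta$ over independent standard Gaussians $\xi_i$, for all $h\in\mathcal H$,*
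$$
\frac1m\sum_i\mathbb Eh_i(Z)\le\frac1m\sum_i\sup_z\Big\{h_i(z)-\frac{\|z-\xi_i\|^2}{b^2}\Big\}+C\,\frac{D\log(2+b^2m)+\log(2/\delta)}{b^2m}.
$$

*Proof.* Take $\kappa=\infty$ and $F(z)=\frac{b^2}8\sum_ih_i(z_i)$. Given $t$ and $y$, let $\nu=\frac1m\sum_i\mathbb E\,N_i(y_i+\sqrt sZ,\cdot)$. By (10) and Jensen's inequality, Lemma 6 applies with this $\nu$ and $B=b^2\sqrt m/(4s)$. Hence $\Gamma\le CD\log(2+b^2m)+\log(2/\delta)$. Now divide (5) by $b^2m/8$. ∎

Corollary 7 is the case $N_i(z,\cdot)=\delta_{T(z)}$ and $b=\gamma/\sigma$.

*Proof of Theorem 4.* Condition on the labels and the signals $a_i$. In each observed class, choose a coupling of the empirical law of the signals with $\nu_c$ that minimizes the probability of moving farther than $\gamma/2$. Disintegration gives laws $\pi_i$ with $\frac1{m_c}\sum_{i:y_i=c}\pi_i=\nu_c$. Put
$$
e_i=\pi_i\{a:\|a-a_i\|>\gamma/2\},\qquad\bar e=\frac1m\sum_ie_i.
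$$

Apply Lemma 12 to the indicators of the error regions, with $b=\gamma/(2\sigma)$. Let $N_i(z,\cdot)$ be the law of $(T_{y_i}(a,z),y_i)$ for $a\sim\pi_i$. The left side of the lemma equals $\mathbb E_{c\sim\hat p}R_{\mu_c}(f)$, and each supremum on the right is at most $1$.

Suppose that $\gamma_f(x_i,y_i)>\gamma$. If $\|z-\xi_i\|\le b$, then (3) gives $h_i(z)\le e_i$. For all other $z$, the expression in the supremum is negative. So the $i$-th supremum is at most $e_i$, and the average of the suprema is at most $\hat R_\gamma(f)+\bar e$.

It remains to control $\bar e$ and $\hat p$. Let $\hat\nu_c$ be the empirical law of the signals in class $c$. Conditionally on the labels, Markov's inequality and the convexity of $\mathcal W_1$ give
$$
\mathbb E\bar e\le\frac2\gamma\sum_c\hat p_c\,\mathbb E\,\mathcal W_1(\hat\nu_c,\nu_c)\le\frac2\gamma\,\mathbb E_{c\sim\hat p}\mathrm{Var}_{m_c}(\nu_c).
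$$
Replacing $\hat p$ by $p$ changes the test error by at most $\mathrm{TV}(p,\hat p)$, whose mean is at most $\sqrt{K/m}$. Changing one signal changes $\bar e$ by at most $1/m$, and changing one label changes $\mathrm{TV}(p,\hat p)$ by at most $1/m$. Two applications of McDiarmid's inequality and a union bound finish the proof. ∎

### A.5 Proof of the Law of Robustness (Corollary 8)

The labels can be generated as follows. Independently of $x$, an example is forced to have label $1$ with probability $\eta$, and forced to have label $2$ with probability $\eta$. Otherwise its label is drawn from the remaining conditional law. By Chernoff's bound, both forced groups have at least $\eta m/2$ points, except with probability $2e^{-\eta m/8}$.

The inputs in each forced group are i.i.d. from the law of $x$. Apply Lemma 11(b) to the latent points of each group and the error regions of its label, with $\delta=e^{-\eta m/8}$. The parameter of the lemma is at most $\Lambda:=2+2D/(\eta m)$.

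For any $f$, the error regions of the two labels cover $\mathbb R^d$, so one of them has probability at least $1/2$. Put $g=\gamma/\sigma$. If all training margins are at least $\gamma$, then $\frac12\le C\sqrt\Lambda\,e^{-g^2/(C\Lambda)}$. For large $g$ this forces $\Lambda\ge g^2/(C\log g)$. That contradicts the assumption on $D$ once the constant in the corollary is large enough. ∎

### A.6 Proof of Proposition 9

Let $C_0$ be a large constant. If $D<\max\{m,C_0\}$, then $1+D/m$ is bounded, and we take the single set $A=[9\gamma,\infty)\subset\mathbb R$. Its measure is at least $e^{-C\gamma^2}$. Each point is within distance $\gamma$ of $A$ with probability at most $1/64$, so Markov's inequality gives the claim.

Now let $D\ge\max\{m,C_0\}$, $n=\lceil160m\gamma^2\rceil$, and $\mathcal V=\{\pm n^{-1/2}\}^n$.

**A distant halfspace.** Let $S=\sum_i\xi_i$ and $w^*=-\mathrm{sign}(S)/\sqrt n$. Then
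$$
\langle w^*,\xi_i\rangle=-\frac{\|S\|_1}{m\sqrt n}+\Big\langle w^*,\xi_i-\frac Sm\Big\rangle,
$$
and $\xi_i-S/m$ is independent of $S$. So $\langle w^*,\xi_i\rangle$ has mean $-\sqrt{2n/(\pi m)}\le-10\gamma$ and variance at most $1$. By Chebyshev's and Markov's inequalities, with probability at least $31/32$, at least half of the points satisfy $\langle w^*,\xi_i\rangle\le-2\gamma$.

**Random thinning.** Partition $\mathbb R^n$ into cubes of side $\gamma/\sqrt n$. Each has diameter $\gamma$ and Gaussian measure at most $8^{-n}$. By comparing volumes, the number $J$ of cubes that meet the ball of radius $2\sqrt n$ is at most $(C\sqrt m)^n$.

Let $\varepsilon=2^{-4n/D}\ge2^{-n}$. For each $w\in\mathcal V$, consider the cubes that meet $\{z:\|z\|\le2\sqrt n,\ \langle w,z\rangle\ge0\}$. Their total measure is at least $3/8$. Form $A_w$ by keeping each of them with probability $\varepsilon$, independently over cubes and over $w$. Every $z\in A_w$ has $\langle w,z\rangle\ge-\gamma$. Hence $A_{w^*}$ is at distance at least $\gamma$ from the points found above.

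The measure of $A_w$ has mean at least $3\varepsilon/8$ and variance at most $\varepsilon8^{-n}$. By Chebyshev's inequality and a union bound, all the $A_w$ have measure at least $\varepsilon/4$, except with probability $64\cdot2^{-n}$.

**The VC dimension.** Put $k=\lceil D/2\rceil$ and $l=\lceil k\log_2(J)/n\rceil+1$, so that $l\le CD\log(2D)$. The probability that some $k$ cubes are all kept by $l$ different vectors $w$ is at most
$$
J^k2^{nl}\varepsilon^{kl}\le J^k2^{-nl}\le2^{-n}.
$$
Fix a thinning for which neither bad event occurs, and let $\mathcal A=\{A_w:w\in\mathcal V\}$. This class does not depend on the sample.

Suppose that $\mathcal A$ shatters $k+\lceil\log_2l\rceil$ points. They lie in distinct cubes, and at least $l$ sets contain the first $k$ of them, which we have excluded. The VC dimension is therefore less than $k+\lceil\log_2l\rceil$, and this is at most $D$ when $C_0$ is large. Finally, $\varepsilon\ge e^{-C\gamma^2m/D}$ and $m/D\le2/(1+D/m)$. ∎

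### A.7 Proof of Theorem 10

Let $\mathcal H$ be a completion, and put $\theta=(1-\tau)/2$. For $h\in\mathcal H$, define
$$
A_h^\pm=\{z\in\mathbb R^d:h(\mathrm{sign}\,z)=\pm1\},
$$
with $\mathrm{sign}(0)=1$. Each of the classes $\{A_h^+\}$ and $\{A_h^-\}$ has VC dimension at most $D$.

Let $\xi\sim N(0,I_d)$. Apply Lemma 11 with $k=1$ and $\delta=1/4$, once to $\xi$ and $\{A_h^-\}$, and once to $-\xi$ and $\{A_h^+\}$. By Markov's inequality, with probability at least $3/4$, at most $\theta d/2$ coordinates satisfy $|\xi_j|\le\theta/8$. Fix a point $\xi$ in all three events.

Let $w=\mathrm{sign}\,\xi$, and let $h\in\mathcal H$ extend the partial classifier of $w$. Then $h=1$ within Hamming distance $\theta d$ of $w$. So every $z\in A_h^-$ differs in sign from $\xi$ in more than $\theta d$ coordinates. At least $\theta d/2$ of these have $|\xi_j|>\theta/8$, and therefore
$$
\mathrm{dist}(\xi,A_h^-)^2\ge\theta^3d/128.
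$$
The same argument gives the same bound for $\mathrm{dist}(-\xi,A_h^+)^2$.

The sets $A_h^+$ and $A_h^-$ partition $\mathbb R^d$, so one of them has Gaussian measure at least $1/2$. Lemma 11(b), with $\Lambda=1+D+\log4$, yields
$$
\tfrac12\le C\sqrt\Lambda\,\exp\big(-\theta^3d/(C\Lambda)\big).
$$
Every completion has $D\ge1$, so this rearranges to $\theta^3d\le CD\log(2D)$. ∎
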